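# Finding Heavy Representations of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Kushilevitz and Mansour finds the heavy Fourier coefficients of a boolean function. Boneh carried it over to non-Abelian groups, setting aside the representations of large degree. We study the problem of finding all heavy representations, whatever their degree.

Fix a sufficiently small weight threshold. We prove that every finite group whose solvable radical has large index $M$ requires $2^{\Omega(\sqrt{\log M})}$ membership queries. This bound is best possible. Its proof uses the classification of finite simple groups.

For the powers $H^n$ of a fixed group we obtain a dichotomy. If every irreducible character of $H$ vanishes off its center, polynomial time suffices. For every other $H$, the complexity at a small constant threshold is $2^{\Theta(\sqrt n)}$. For these groups, merely listing a superset of the representations of weight at least $\beta$ takes time $n^{\Theta(1+\log(1/\beta)/\log\log n)}$, for $\beta\ge n^{-\log n}$.

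# 1 Introduction

Many learning algorithms begin by locating the heavy part of a Fourier spectrum. With membership queries this takes polynomial time over the boolean cube [11, 16], and over any Abelian group given as a product of cyclic groups [2]. Boneh [5] proposed using non-Abelian groups as well. We ask which groups admit such a search. We start with the model.

Let $G$ be a finite group and $f:G\to\{1,-1\}$. For an irreducible unitary representation $\rho$ of degree $d_\rho$, the coefficient matrix and the *weight* of $\rho$ are

$$\hat f_\rho=\sqrt{d_\rho}\;\mathrm E_x\,[f(x)\rho(x)^*],\qquad w_f(\rho)=\mathrm{Tr}(\hat f_\rho\hat f_\rho^*).$$

The weights sum to 1 and do not depend on a choice of bases.

**Definition 1.1** *A randomized algorithm with membership queries* lists *at threshold $\beta$ if, for every $f$, with probability at least $2/3$ its output contains every $\rho$ with $w_f(\rho)\ge\beta$. It* finds *at threshold $\beta$ if, with the same probability, the output in addition contains no $\rho$ with $w_f(\rho)<\beta/2$. We write $Q_\beta(G)$ for the least worst-case number of queries of an algorithm that finds.*

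Queries may be adaptive. Logarithms are to base 2, and $\beta_0=10^{-6}$ throughout.

The central step in [5] searches for heavy representations along a tower of subgroups. The cost of its estimator grows with the degree, and representations whose degree exceeds a polynomial in $1/\beta$ are dropped. This is harmless for the learning application there, which needs only the large individual entries of the matrices $\hat f_\rho$. However, a representation of exponential degree can carry constant weight while all of its entries are tiny. A quantum computer detects such a representation with a constant number of queries, over any group. We show that classically this is possible only for groups that are nearly solvable.

Let $\mathrm{Rad}(G)$ be the largest solvable normal subgroup of $G$.

**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. Let $\beta\le\beta_0$, let $G$ be any finite group, and suppose that $M=[G:\mathrm{Rad}(G)]$ is sufficiently large in terms of $\beta$. Then*

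$$Q_\beta(G)\ge 2^{c\sqrt{\log M}}.$$

The proof uses the classification of finite simple groups. It follows that a number of queries polynomial in $\log|G|$ forces $\log M=O((\log\log|G|)^2)$. Both statements are tight up to the constants.

For the product groups $H^n$, the main setting of [5], we determine the complexity. Call a group *flat* if $|\chi(g)|\in\{0,\chi(1)\}$ for every irreducible character $\chi$ and every element $g$. These groups are also known as GVZ-groups [6].

**Theorem 1.2** *Fix a finite group $H$ and let $G=H^n$. Implied constants may depend on $H$.*

1. *If $H$ is flat, finding takes time polynomial in $n$ and $1/\beta$.*
2. *If $H$ is not flat and $\beta\le\beta_0$ is fixed, the time and the number of queries needed for finding are $2^{\Theta(\sqrt n)}$.*
3. *If $H$ is not flat and $n^{-\log n}\le\beta\le1$, the time needed for listing is $n^{\Theta(1+\log(1/\beta)/\log\log n)}$.*

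**Corollary 1.1** *Let $\mathcal C$ be a class of finite groups closed under direct products. Then $Q_\beta(G)$ is bounded on $\mathcal C$ by a polynomial in $\log|G|$ and $1/\beta$ if and only if every group in $\mathcal C$ is flat.*

Section 6 gives stronger lower bounds, at small constant thresholds, for the symmetric groups and for certain 2-groups.

The closest algorithms that we know of, besides [5], come from the simulation of quantum circuits. Schwarz and Van den Nest [23] find the large individual coefficients in any product basis, which includes the Fourier basis of $H^n$. Havlíček, Strelchuk and Temme [12] adapt the KM algorithm to Schur sampling. Neither result gives the total weight of a representation of large degree in a function on a group. Montanaro and Shao [19] prove classical lower bounds, exponential in an approximate degree, for functions of sparse matrices. Their matrices are constructed for the reduction, whereas our operators are dictated by the group.

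Several of our tools are borrowed. Rounded Gaussian vectors were used as hard inputs by Aaronson [1] and by Raz and Tal [22], and were analyzed through interpolation by Bansal and Sinha [3]. Our use of inequalities for polynomials follows [20, 21]. Bounds on a complex disc play a similar role in population recovery [8], and our listing algorithm is related to partial identification [24].

# 2 Group Representations

We refer to [13] for character theory. Let $\chi_\rho$ be the character of $\rho$, and put

$$u_\rho=\chi_\rho/d_\rho,\qquad \mathrm{pl}(\rho)=d_\rho^2/|G|,\qquad e_\rho=\mathrm{pl}(\rho)\,\overline{u_\rho}.$$

The distribution $\mathrm{pl}$ is the Plancherel measure. We write $\rho^\pm$ for the set $\{\rho,\bar\rho\}$, and $\delta_1$ for the indicator of the identity element.

For functions $a,\varphi$ on $G$ let

$$\langle a,\varphi\rangle=\sum_g a(g)\varphi(g),\qquad \|a\|=\sum_g|a(g)|.$$

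If $a$ is a class function, set $\hat a(\sigma)=\langle a,u_\sigma\rangle$. Then $a=\sum_\sigma\hat a(\sigma)e_\sigma$. Convolution multiplies the values $\hat a(\sigma)$, and $\|a*b\|\le\|a\|\|b\|$.

**Definition 2.1** *A* state *is a function $\varphi(g)=(\pi(g)\xi,\xi)$, where $\pi$ is a unitary representation, possibly reducible, and $\xi$ is a unit vector. Its weight on an irreducible $\rho$ is $\varphi[\rho]=\langle e_\rho,\varphi\rangle$. The weight of a set of representations is the sum of their weights.*

The number $\varphi[\rho]$ is the squared length of the projection of $\xi$ on the $\rho$-isotypic subspace. Hence the weights form a probability distribution, and every class function $a$ satisfies

$$\langle a,\varphi\rangle=\sum_\sigma\hat a(\sigma)\,\varphi[\sigma].\tag{1}$$

States are closed under products, complex conjugation and convex combinations. Each $u_\rho$ is a state, and so is the indicator $1_K$ of a subgroup. The weights of $\delta_1$ are given by $\mathrm{pl}$.

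For a real function $h$ let $R_h(g)=\mathrm E_x[h(x)h(xg)]$. Expanding the definition of weight gives $w_h(\rho)=\langle e_\rho,R_h\rangle$. If $f$ is boolean, then $R_f$ is a state with weights $w_f$.

**Lemma 2.1** *For a class function $a$, the sum $\sum_\sigma\hat a(\sigma)w_f(\sigma)$ can be estimated to within $\eta$, with failure probability $\gamma$, using $O(1+\|a\|^2\eta^{-2}\log(2/\gamma))$ queries.*

**Proof** Draw $x$ uniformly, and draw $g$ with probability $|a(g)|/\|a\|$. By (1), the variable $\|a\|\frac{a(g)}{|a(g)|}f(x)f(xg)$ has the required mean. Apply Hoeffding's inequality. □

For a convolution power of $a$, one can instead multiply independent samples drawn for $a$.

If $G$ is flat, then $|u_\rho|=|u_\rho|^2$, so $\|e_\rho\|=\mathrm E|\chi_\rho|^2=1$, however large the degree.

**Example** Every nilpotent group of class at most 2 is flat. Indeed, if $\rho(g)$ is not scalar, it is conjugate to $z\rho(g)$ for a scalar $z\ne1$, so its trace is zero. In particular the quaternion group is flat. The dihedral group of order 16 is not flat, since it has a character of degree 2 that takes the value $\sqrt2$.

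Every flat group is nilpotent. To see this, note that $G$ embeds in the product of the flat groups $G/\ker\rho$, so we may assume that $G\neq1$ has a faithful irreducible $\rho$. Then $\mathrm E|\chi_\rho|^2=1$ gives $[G:Z(G)]=d_\rho^2<|G|$, and induction applies to $G/Z(G)$.

# 3 Lower Bounds Using States

In this section we show that any algorithm, however adaptive, yields a class function of small norm that singles out a representation.

**Definition 3.1** *A* separator *for $\rho$ is a real class function $a$ with $\hat a=1$ on $\rho^\pm$ and $0\le\hat a(\sigma)\le1/2$ for all other $\sigma$.*

**Theorem 3.1** *Let $\beta\le\beta_0$ and $\mathrm{pl}(\rho)\le10^{-6}\beta$. Then $\rho$ has a separator with $\|a\|\le C\,Q_\beta(G)^2$, where $C$ is absolute.*

Here is how the theorem will be used. By (1), a separator satisfies

$$\langle a,u_\rho\rangle=1,\qquad 0\le\langle a,\varphi\rangle\le\tfrac12\bigl(1+\varphi[\rho^\pm]\bigr)\quad\text{for every state }\varphi.\tag{2}$$

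We will construct a curve of states that starts at $u_\rho$ and quickly loses weight on $\rho^\pm$. If $\|a\|$ is small, then $\langle a,\varphi\rangle$ is close to a polynomial of low degree along the curve. A bounded polynomial of low degree cannot drop quickly.

The proof requires turning states into boolean functions. Given a state $\varphi$ and $0<\epsilon\le1$, let $(X_x)_{x\in G}$ be a centered Gaussian vector with covariance $\mathrm{Re}\,\varphi(x^{-1}y)$. Put $m(x)=\sin(\epsilon X_x)$. Given $X$, choose the values $f(x)\in\{1,-1\}$ independently with means $m(x)$. Call the resulting distribution $\mathcal D(\varphi,\epsilon)$.

**Lemma 3.1** *The acceptance probabilities of a $q$-query algorithm under $\mathcal D(\varphi,\epsilon)$ and $\mathcal D(\varphi',\epsilon)$ differ by at most $q^2\|\varphi-\varphi'\|_\infty$.*

**Proof** It suffices to treat a decision tree in which every path queries exactly $q$ distinct points. Given $m$, its acceptance probability $P(m)$ is a sum, over the accepting leaves, of products of $q$ factors $(1\pm m(x))/2$.

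Fix two depths, and replace the factors at those depths by $1/2$. The resulting products sum to 1 over all leaves, since they are the probabilities of a random descent. Therefore

$$\sum_{x\ne y}|\partial_x\partial_yP(m)|\le q(q-1)\qquad\text{for all }m\in[-1,1]^G.$$

The same bound holds for $\tilde P(X)=P(\sin\epsilon X)$. Let $X,X'$ be independent Gaussian vectors for the two states, let $\Delta$ be the difference of their covariance matrices, and put $Z_t=\sqrt t\,X+\sqrt{1-t}\,X'$. Gaussian integration by parts gives

$$\mathrm E\tilde P(X)-\mathrm E\tilde P(X')=\frac12\int_0^1\sum_{x,y}\Delta_{xy}\,\mathrm E\,\partial_x\partial_y\tilde P(Z_t)\,dt.$$

The diagonal of $\Delta$ is zero, and its other entries are at most $\|\varphi-\varphi'\|_\infty$ in absolute value. □

**Lemma 3.2** *For $f$ drawn from $\mathcal D(\varphi,\epsilon)$,*

$$\tfrac16\epsilon^2\varphi[\rho^\pm]\le\mathrm E\,w_f(\rho)\le\epsilon^2\varphi[\rho^\pm]+\epsilon^6+\mathrm{pl}(\rho).$$

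*If $\varphi[\rho^\pm]\ge1/2$, then*

$$\Pr[w_f(\rho)\ge\epsilon^2/100]\ge\frac1{1728}-\frac{100\,\mathrm{pl}(\rho)}{\epsilon^2}.$$

**Proof** The Gaussian characteristic function gives

$$\mathrm E R_m=e^{-\epsilon^2}\sinh(\epsilon^2\,\mathrm{Re}\,\varphi).$$

Every power of $\mathrm{Re}\,\varphi$ is a state, and $(\mathrm{Re}\,\varphi)[\rho]$ lies between $\varphi[\rho^\pm]/2$ and $\varphi[\rho^\pm]$. Expanding $\sinh$ therefore yields

$$\tfrac16\epsilon^2\varphi[\rho^\pm]\le \mathrm E\,w_m(\rho)\le\epsilon^2\varphi[\rho^\pm]+\epsilon^6.$$

Given $X$, the values of $f-m$ are independent and centered, with variance at most 1. Hence $\mathrm E\,w_{f-m}(\rho)\le\mathrm{pl}(\rho)$ and $\mathrm E\,w_f=\mathrm E\,w_m+\mathrm E\,w_{f-m}$. This proves the first assertion.

For the second, we have $\mathrm E\,w_m(\rho)\ge\epsilon^2/12$ and $\mathrm E\,w_m(\rho)^2\le\mathrm E\,\mathrm E_x\,m(x)^4\le3\epsilon^4$. By the Paley–Zygmund inequality, $w_m(\rho)\ge\epsilon^2/24$ with probability at least $1/1728$. By Markov's inequality, $w_{f-m}(\rho)\le\epsilon^2/100$ except with probability $100\,\mathrm{pl}(\rho)/\epsilon^2$. Finally, $h\mapsto\sqrt{w_h(\rho)}$ is a seminorm, and $24^{-1/2}-1/10>1/10$. □

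**Proof of Theorem 3.1** Consider the convex combinations of the states $\mathrm{Re}\,u_\sigma$. Let $\mathcal A$ consist of those with weight at least $1/2$ on $\rho^\pm$, and let $\mathcal B$ consist of those with weight zero there. Take $\epsilon^2=100\beta$. By Lemma 3.2, a state in $\mathcal A$ gives $\Pr[w_f(\rho)\ge\beta]>5\cdot10^{-4}$, while a state in $\mathcal B$ gives $\Pr[w_f(\rho)\ge\beta/2]\le4\cdot10^{-6}$.

Run an optimal algorithm a constant number of times, and accept if most runs output $\rho$. This distinguishes the two cases with constant advantage. By Lemma 3.1, the compact convex sets $\mathcal A$ and $\mathcal B$ are at distance at least $1/B$ in the supremum norm, where $B=C\,Q_\beta(G)^2\ge1$.

By the separation theorem there is a real function $b$ with $\|b\|\le B$ and $\langle b,\varphi-\varphi'\rangle\ge1$ for all $\varphi\in\mathcal A$ and $\varphi'\in\mathcal B$. Average $b$ over conjugation and inversion. It is then a class function, and $\hat b(\sigma)=\hat b(\bar\sigma)$ is real.

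Let $r=\hat b(\rho)$, and let $s$ and $t$ be the least and greatest values of $\hat b$ outside $\rho^\pm$. Mixing $\rho$ equally with a minimizer, and comparing with a maximizer, gives $(r+s)/2-t\ge1$. Thus $r-t\ge2+(t-s)$.

The function $b'=(b-t\delta_1)/(r-t)$ has norm at most $B$. Its transform is 1 on $\rho^\pm$ and lies in $[-1,0]$ elsewhere. Take $a=(\delta_1+b')/2$. □

# 4 Product Groups

We now prove Theorem 1.2. An irreducible representation of $H^n$ is a word of length $n$ whose letters are irreducible representations of $H$. Thus $w_f$ is a probability distribution on words.

For an assignment $\pi$ of letters to some of the coordinates, let $w(\pi)$ be the probability that a word agrees with $\pi$. It can be estimated by Lemma 2.1, using the tensor product of $e_{\pi_i}$ on the assigned coordinates and $\delta_1$ on the others. This function has norm at most $|H|^{|\pi|}$, and norm 1 if $H$ is flat.

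In the algorithms below, every estimate is repeated often enough for a union bound. An algorithm stops if it exceeds the running time proved for accurate estimates.

## 4.1 Finding the heavy representations

As in [16, 5], we extend prefixes one letter at a time. We estimate their weights to within $\beta/4$ and keep those whose estimate is at least $3\beta/4$. At most $2/\beta$ prefixes of each length survive, and the surviving words are a correct output. For flat $H$ this proves part 1.

For general $H$ we need a cheaper estimator. Given a prefix $\sigma_1,\dots,\sigma_j$, let $e^{(i)}$ be $e_{\sigma_i}$ supported on the $i$th copy of $H$, and put

$$b=\frac1{n-1}\Bigl((n+1)\delta_1-2\sum_{i\le j}(\delta_1-e^{(i)})\Bigr).$$

Then $\|b\|=O(|H|)$. The transform $\hat b$ equals $z=1+2/(n-1)$ on words with the given prefix, and lies in $[-1,1]$ on all other words.

The Chebyshev polynomial $T_D$ is bounded by 1 on $[-1,1]$ and satisfies $T_D(z)\ge\frac12(1+2/\sqrt n)^D$. So for some $D=O(\sqrt n\log(2/\beta))$, the function $T_D(\hat b)/T_D(z)$ is within $\beta/8$ of the indicator of the prefix. The coefficients of $T_D$ have absolute sum at most $3^D$. Estimating each convolution power of $b$ separately takes time $2^{O(D)}\mathrm{poly}(n/\beta)$. This is the upper bound in part 2.

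**Proof of the lower bound in part 2** Choose an irreducible $\sigma$ of $H$ for which $u=u_\sigma$ takes a value of modulus strictly between 0 and 1. The state $v=u|u|^2$ has weight

$$\kappa=v[\sigma]=d_\sigma^2\,\mathrm E|u|^4<d_\sigma^2\,\mathrm E|u|^2=1.$$

For $0\le p\le1$ define the state

$$\varphi_p=\bigl((1-p)u+pv\bigr)^{\otimes n}.$$

For complex $|p|\le1/2$, each factor has modulus at most $|u|(3-|u|^2)/2\le1$. By Cauchy's estimate, the coefficient of $p^k$ in $\varphi_p(g)$ has modulus at most $2^k$. Consequently, for every $g$, every $D$ and any number of tensor factors,

$$\varphi_p(g)\text{ is within }2^{-D}\text{ of its Taylor polynomial of degree }D\text{ for }0\le p\le\tfrac14.\tag{3}$$

Let $\rho=\sigma^{\otimes n}$. Since $\mathrm{pl}(\rho)\to0$, Theorem 3.1 provides a separator $a$ for large $n$. Put $F(p)=\langle a,\varphi_p\rangle$. We have

$$\varphi_p[\rho^\pm]\le(1-(1-\kappa)p)^n+p^n,$$

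which is at most $1/4$ at $p_1=2/((1-\kappa)n)$ for large $n$. By (2), $F(0)=1$, $F(p_1)\le5/8$, and $0\le F\le1$ on $[0,1]$.

Take $D=\lceil\log\|a\|\rceil+4$. By (3), the Taylor polynomial $F_D$ is within $1/16$ of $F$ on $[0,1/4]$. Markov's inequality for polynomials gives $|F_D'|\le16D^2$ there. Hence $16D^2p_1\ge1/4$, so $\log\|a\|=\Omega(\sqrt n)$. □

## 4.2 Listing the heavy representations

Let $\ell=\log(1/\beta)$ and $\theta=1/\sqrt{\log n}$, with $n$ large. Each node of the search holds a prefix, together with a short part $\pi$ of that prefix on which we condition. Let $\tilde w$ denote estimates with error at most $\beta\theta/100$.

**Algorithm** LIST$(x,\pi)$
Input: A prefix $x$ and a partial assignment $\pi$ contained in $x$. Initially both are empty.

1. If $\tilde w(\pi)<\beta/2$, stop. Otherwise, if $x$ has length $n$, output it and stop.
2. For each letter $s$, let $\pi s$ extend $\pi$ by assigning $s$ to coordinate $|x|+1$.
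3. If some $s$ has $\tilde w(\pi s)\ge(1-2\theta)\tilde w(\pi)$, call LIST$(xs,\pi)$. Also call LIST$(xs',\pi s')$ for each $s'\ne s$. The latter calls are *jumps*.
4. If there is no such $s$, call LIST$(xs,\pi s)$ for every $s$. These calls are *splits*.

Every word of weight at least $\beta$ is output. A node that passes step 1 has $w(\pi)\ge\beta/3$. It follows that a jump multiplies $w(\pi)$ by at most $3\theta$, and a split multiplies it by at most $1-\theta$. A surviving path therefore has at most $J=O((1+\ell)/\log\log n)$ jumps, and $|\pi|=O((1+\ell)\sqrt{\log n})$.

Consider two surviving nodes at the same level whose paths jumped at the same coordinates. Where their paths diverge, both jump or both split. Their partial assignments thus conflict and define disjoint events. So each level has at most $(3/\beta)(n+1)^J$ surviving nodes. Each estimate costs $|H|^{O(|\pi|)}\mathrm{poly}(n/\beta)$. The total time is $n^{O(1+\ell/\log\log n)}$.

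**Proof of the lower bound in part 3** Let $t=\lfloor\ell/(18\log\log n)\rfloor$. If $t=0$, the time needed to write one word gives the bound. So assume $t\ge1$. Put $D=4t\lceil\log n\rceil$ and $p_0=1/(16D^2)$.

By Markov's inequality, a polynomial $r$ of degree at most $D$ satisfies $|r'|\le8D^2\max_{[0,1/4]}|r|$ on $[0,1/4]$. Therefore $|r(0)|\le2\max_{[p_0,1/4]}|r|$. By the Hahn–Banach theorem there is a real signed measure $\nu$ on $[p_0,1/4]$, of total variation $\|\nu\|\le2$, with $\int r\,d\nu=r(0)$ for all such $r$.

Keep $u,v,\varphi_p$ as above. For a set $I$ of $t$ coordinates, let $\varphi_p^I$ be $\varphi_p$ with the factors in $I$ replaced by $v$. Define

$$\Phi=\frac1{\|\nu\|}\int\varphi_p\,d|\nu|,\qquad \Phi_I=\Phi+\frac{p_0^t}2\Bigl(\varphi_0^I-\int\varphi_p^I\,d\nu\Bigr).$$

Expanding the factors in $I$ shows that $\varphi_p-p^t\varphi_p^I$ is a nonnegative combination of states. Since $p^t/\|\nu\|\ge p_0^t/2$ on the support of $\nu$, the same is true of $\Phi_I-\frac12p_0^t\varphi_0^I$. Also $\Phi_I(1)=1$, so $\Phi_I$ is a state. By (3),

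$$\|\Phi_I-\Phi\|_\infty\le2^{-D}.$$

Fix $\tau\ne\sigma$ with $v[\tau]>0$. Let $\rho_I$ have the letter $\tau$ on $I$ and $\sigma$ elsewhere. Since $\ell\le\log^2n$, we have $D\le\log^4n$ for large $n$, and

$$\Phi_I[\rho_I]\ge\tfrac12(p_0\,v[\tau])^t\ge(\log n)^{-9t}\ge\sqrt\beta\ge12\beta.$$

Under $\mathcal D(\Phi_I,1)$, Lemma 3.2 gives $\mathrm E\,w_f(\rho_I)\ge2\beta$. Hence $w_f(\rho_I)\ge\beta$ with probability at least $\beta$, and a listing algorithm outputs $\rho_I$ with probability at least $2\beta/3$.

Suppose that the algorithm makes at most $n^t$ queries. Note that $\beta\ge(\log n)^{-36t}$. By Lemma 3.1, under the single distribution $\mathcal D(\Phi,1)$ it outputs each $\rho_I$ with probability at least $2\beta/3-n^{-2t}\ge\beta/3$. The expected length of its list is then at least $\frac\beta3\binom nt\ge n^{t/2}$. □

## 4.3 Flat groups in general

**Proof of Corollary 1.1** Necessity follows from part 2 of Theorem 1.2.

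For sufficiency let $G$ be flat. Being nilpotent, it has a central series $1=N_0<\dots<N_k=G$ with factors of prime order. Form a tree whose nodes at level $j$ are the distinct restrictions $v=u_\rho|_{N_j}$. The weight of a node is the total weight of the representations that restrict to it.

By Clifford's theorem, $v$ is the average of $u_\tau$ over a $G$-orbit of irreducible representations $\tau$ of $N_j$. Distinct nodes at a level are therefore orthogonal. Since $|v|$ takes only the values 0 and 1, the function $\bar v/|\mathrm{supp}\,v|$, extended by zero to $G$, has norm 1. Its transform is the indicator of the representations that restrict to $v$. So Lemma 2.1 estimates the weight of a node.

Fix a constituent $\tau$ of $v$, and an irreducible $\tau'$ of $N_{j+1}$ lying over it. Every irreducible of $N_{j+1}$ over $\tau$ has the form $\tau'\otimes\lambda$, where $\lambda$ is a character of the cyclic group $N_{j+1}/N_j$. These $\lambda$ are $G$-invariant, so the children of $v$ all have the same support. One batch of $O(\beta^{-2}\log(2|G|))$ samples therefore serves for all of them. The search of Section 4.1 uses at most $2k/\beta$ batches. □

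# 5 Arbitrary Groups

In a general group there are no coordinates to perturb. We use a weighted family of subgroups in their place.

**Lemma 5.1** *Let $\rho$ be an irreducible representation of $G$, let $K_1,\dots,K_s$ be subgroups, and let $h_1,\dots,h_s$ be positive integers. Put*

$$\psi(g)=\sum_{i:\,g\notin K_i}h_i,\qquad W=\sum_ih_i^2.$$

*Suppose that for some $0<c\le1$:*

1. *$|u_\rho(g)|\le e^{-c\psi(g)}$ for all $g$;*
2. *$(u_\rho1_K)[\rho^\pm]\le1-c$ for every subgroup $K$ contained in some $K_i$.*

*Then every separator for $\rho$ satisfies $\|a\|\ge\frac c{24}\exp(c^2\sqrt W/48)$.*

**Proof** For real $\theta$ consider

$$\varphi_\theta=u_\rho\prod_i\bigl(\cos^2(h_i\theta)+\sin^2(h_i\theta)1_{K_i}\bigr).$$

Select each $i$ independently with probability $\sin^2(h_i\theta)$, and let $K$ be the intersection of the selected subgroups. Then $\varphi_\theta$ is the expectation of $u_\rho1_K$, so it is a state.

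At $\theta_0=W^{-1/2}$, each selection probability is at least $h_i^2/(2W)$. Some index is therefore selected with probability at least $1-e^{-1/2}>1/3$. By (2) and the second hypothesis, $F(\theta)=\langle a,\varphi_\theta\rangle$ satisfies

$$0\le F\le1,\qquad F(0)=1,\qquad F(\theta_0)\le1-c/6.$$

For fixed $g$, the value $\varphi_\theta(g)$ is a trigonometric polynomial of degree at most $2\psi(g)$, bounded by $e^{-c\psi(g)}$. Set $D=c^{-1}\ln(24\|a\|/c)$, and let $F_D$ be the contribution to $F$ of the elements with $\psi(g)\le D$. Then $|F-F_D|\le c/24$, and $F_D$ has degree at most $2D$. Bernstein's inequality gives $|F_D'|\le4D$. Hence $c/12\le4D\theta_0$, which rearranges to the claim. □

The subgroups come from the simple factors of $G$. Let $\mu(T)$ denote the least degree of a faithful permutation representation of $T$. We identify a non-Abelian simple group with its group of inner automorphisms. The next lemma is proved in the appendix.

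**Lemma 5.2** *There is an absolute $c>0$ such that every non-Abelian finite simple group $T$ has:*

- *a nonempty set $O$ of irreducible representations of a common degree $d$, closed under automorphisms and complex conjugation;*
- *a nonempty family $\mathcal L$ of subgroups of $\mathrm{Aut}(T)$, and a positive integer $h$,*

*with the following properties, where $\omega(T)=h^2|\mathcal L|$.*

1. *Let $\sigma\in O$ and $\alpha\in\mathrm{Aut}(T)$, and let $U$ be unitary with $U\sigma(t)U^{-1}=\sigma(\alpha(t))$ for all $t$. Then $|\mathrm{Tr}\,U|/d\le\exp(-ch\,|\{L\in\mathcal L:\alpha\notin L\}|)$.*
2. *$d\ge\exp(ch|\mathcal L|)$.*
3. *If $u$ is a convex combination of the $u_\sigma$ with $\sigma\in O$, and $K\le T$ lies in a member of $\mathcal L$, then $(u1_K)[O]\le1-c$.*
4. *$\mathrm{pl}(O)\le1-c$, and $\mathrm{pl}(O)\to0$ as $|T|\to\infty$.*
5. *$c\log|T|\le\omega(T)$ and $c\log^2|T|\le\mu(T)\,\omega(T)$.*

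We fix these data once for each isomorphism type. If $N=T_1\times\dots\times T_r$ is a product of non-Abelian simple groups, put $\omega(N)=\sum_j\omega(T_j)$.

**Lemma 5.3** *Let $\beta\le\beta_0$, and suppose that such a product $N$ is normal in a quotient of $G$. If $|N|$ is large enough in terms of $\beta$, then $Q_\beta(G)\ge2^{c'\sqrt{\omega(N)}}$, where $c'>0$ is absolute.*

**Proof** Lifting a function from a quotient preserves its weights, so we may assume $N\lhd G$. Let $O_j,\mathcal L_j,h_j$ be the data for $T_j$. Choose an irreducible $\rho$ of $G$ lying over a member of $O_1\times\dots\times O_r$. This set is invariant under $G$ and under complex conjugation, so it contains every constituent of $\rho|_N$ and $\bar\rho|_N$.

It follows that, in any representation of $G$, the $\rho^\pm$-isotypic subspace lies in the $O_j$-isotypic subspace for $T_j$. Thus every state satisfies

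$$\varphi[\rho^\pm]\le(\varphi|_{T_j})[O_j].\tag{4}$$

The same reasoning, applied to $N$ and $\delta_1$, gives $\mathrm{pl}(\rho)\le\prod_j\mathrm{pl}(O_j)$. By property 4, this tends to zero as $|N|\to\infty$. So Theorem 3.1 applies to $\rho$.

For each $j$ and $L\in\mathcal L_j$, let $K_{j,L}$ consist of the elements of $G$ that normalize $T_j$ and induce on it an automorphism in $L$. Give this subgroup the weight $h_j$. The squared weights sum to $\omega(N)$. The second hypothesis of Lemma 5.1 follows from (4) and property 3.

For the first hypothesis, decompose $\rho|_N$ into isotypic components. Only the components preserved by $g$ contribute to $\chi_\rho(g)$. Such a component has the form $V\otimes V'$, where $N$ acts on $V$ by $\sigma_1\otimes\dots\otimes\sigma_r$ and acts trivially on $V'$. By Schur's lemma, $\rho(g)$ acts on it as a product of unitaries $U\otimes U'$, where $U$ implements conjugation by $g$. It suffices to bound $|\mathrm{Tr}\,U|/\dim V$.

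The operator $U$ is unique up to a phase. It is therefore a tensor product over the cycles in which $g$ permutes the $T_j$. A cycle of length one is covered by property 1. On a cycle of length $k\ge2$, the operator is a cyclic shift of the tensor factors followed by a unitary on each factor. Its trace is that of a single $d\times d$ unitary. By property 2, its normalized trace has modulus at most

$$d^{1-k}\le d^{-k/2}\le\exp(-ckh|\mathcal L|/2).$$

Multiplying over the cycles gives $|u_\rho(g)|\le e^{-c\psi(g)/2}$. Lemma 5.1 and Theorem 3.1 now give the result. □

**Proof of Theorem 1.1** Let $W$ be the largest value of $\omega(N)$ among the subgroups allowed in Lemma 5.3. It suffices to prove $\log M=O(W)$, since the maximizing $N$ is then large whenever $M$ is large. We use four known facts.

- A finite simple group $T$ is generated by two elements, so $|\mathrm{Aut}(T)|\le|T|^2$.
- A solvable subgroup of $S_r$ has order at most $24^{(r-1)/3}$ [9].
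- If a quotient $\bar P$ of $P$ has no nontrivial Abelian normal subgroup, then $\mu(\bar P)\le\mu(P)$ [15].
- The degree $\mu$ of a direct product of simple groups is the sum of the degrees of its factors [10].

Put $G_0=G/\mathrm{Rad}(G)$. As long as $G_i\ne1$, let $N_i$ be its socle. This is a product of $r_i$ non-Abelian simple groups, and its centralizer in $G_i$ is trivial. Let $P_i\le S_{r_i}$ be the group induced by $G_i$ on these factors, and put $G_{i+1}=P_i/\mathrm{Rad}(P_i)$. Each $G_i$ is a quotient of $G$, so $\omega(N_i)\le W$.

The first two facts give

$$|G_i|\le|N_i|^2\,24^{r_i/3}\,|G_{i+1}|\le|N_i|^3|G_{i+1}|.$$

The last two give $\sum_T\mu(T)\le r_i$, where $T$ ranges over the factors of $N_{i+1}$. Since $\mu(T)\ge5$, we get $r_i\le5^{-i}r_0\le5^{-i}W$.

By property 5, $\log|N_0|\le W/c$. By property 5 and the Cauchy–Schwarz inequality,

$$\log|N_{i+1}|\le c^{-1/2}\sum_T\sqrt{\mu(T)\,\omega(T)}\le c^{-1/2}\sqrt{r_iW}\le c^{-1/2}\,5^{-i/2}\,W.$$

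Summing over $i$ gives $\log M\le3\sum_i\log|N_i|=O(W)$. □

**Example** The group $A_5^k$ has $M=60^k$, and at a fixed threshold Section 4.1 uses $2^{O(\sqrt k)}$ queries. So Theorem 1.1 is tight. The same search runs in polynomial time over $A_5^k\times\mathbb Z_2^n$ with $k=\lfloor\log^2n\rfloor$, because the Abelian coordinates contribute factors of norm 1. So the bound $\log M=O((\log\log|G|)^2)$ for efficient algorithms is also tight.

# 6 Applications

Particular groups can be much harder than Theorem 1.1 requires. We begin with functions of permutations.

**Theorem 6.1** *For fixed $\beta\le\beta_0$, we have $Q_\beta(S_n)\ge2^{\Omega(n)}$.*

**Proof** Let $u_k$ be the normalized character of the partition $(n-k,k)$, for integers $k\in[n/4,n/3]$. Let $P_g(k)$ be the probability that $g$ preserves a random $k$-element set. This character is the difference of the permutation characters on $k$-sets and on $(k-1)$-sets. Hence

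$$(n-2k+1)\,u_k(g)=(n-k+1)P_g(k)-kP_g(k-1).$$

Suppose that $g$ moves $s$ points. The probability that a random $k$-set meets these points in a prescribed subset is a polynomial in $k$ of degree $s$. So $P_g$ has degree at most $s$.

Now choose each point independently with probability $p=k/n$. The resulting set has size $k$ with probability at least $1/(n+1)$. It is constant on a cycle of length $j\ge2$ with probability $p^j+(1-p)^j\le(p^2+(1-p)^2)^{j/2}$. Applying this to $k$ and $k-1$ gives, for large $n$,

$$|u_k(g)|\le3(n+1)(17/25)^{s/2}.$$

Let $k_0$ be a middle point of the range. Its representation has Plancherel measure at most $4^n/n!$, so Theorem 3.1 provides a separator $a$. Put $b=a*a*a$. The transform of $b$ is 1 at $k_0$ and lies in $[0,1/8]$ at the other values of $k$.

For some $D=O(\log\|a\|+\log n)$, the permutations moving more than $D$ points contribute at most $1/16$ in absolute value to each $\langle b,u_k\rangle$. Delete them, and multiply by $(n-2k+1)/(n-2k_0+1)$, which is at most $3/2$. The result is a polynomial in $k$ of degree at most $D+1$. It is within $1/3$ of the indicator of $k_0$ on the integers of the range.

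Paturi's theorem [21] implies that approximating the indicator of the middle point of $\{0,\dots,L\}$ to within $1/3$ requires degree $\Omega(L)$. Hence $D=\Omega(n)$. □

Next we consider groups of order $2^n$, which are the group structures on the boolean cube used in [5]. By Corollary 1.1, polynomially many queries suffice for all such groups of nilpotency class 2. In class 3, even listing at a constant threshold can be exponentially hard.

**Theorem 6.2** *There are 2-groups $G$ of class at most 3 and of arbitrarily large order for which listing at threshold $1/100$ requires either $\Omega(|G|^{1/12})$ queries or lists of length $\Omega(|G|^{1/3})$.*

**Proof** Let $\mathbb F$ be the field with $2^m$ elements. Its additive group acts $\mathbb F_2$-linearly on $V=\mathbb F_2\times\mathbb F\times\mathbb F$ by

$$b\cdot(e,x,t)=(e,\;x+eb,\;t+x^2b+xb^2+eb^3).$$

Let $A$ be the dual group of $V$, and let $G=A\rtimes\mathbb F$. Then $|G|=2^{3m+1}$. The action is unitriangular with three blocks, so $G$ has class at most 3.

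For $z\in\mathbb F$, the character $(1,0,z)$ of $A$ has the regular orbit $\{(1,b,z+b^3):b\in\mathbb F\}$. These orbits are distinct, so induction gives $2^m$ distinct irreducible representations $\rho_z$. They have $\mathrm{pl}(\rho_z)=2^{-m-1}$, and their characters vanish outside $A$. On $A$, with $\mathrm{tr}$ denoting the field trace,

$$u_{\rho_z}(\alpha,y,t)=\mathrm E_b\,(-1)^{\alpha+\mathrm{tr}(yb+t(z+b^3))}.$$

For $t=0$ this is independent of $z$. For $t\ne0$ it has modulus at most $2^{1-m/2}$, by Weil's bound for cubic polynomials. Thus $\|u_{\rho_z}-u_{\rho_0}\|_\infty\le2^{2-m/2}$.

By Lemma 3.2, for large $m$ a listing algorithm outputs $\rho_z$ with probability at least $1/3000$ under $\mathcal D(u_{\rho_z},1)$. Suppose that it makes at most $2^{m/4}/200$ queries. By Lemma 3.1, under $\mathcal D(u_{\rho_0},1)$ it outputs each $\rho_z$ with probability at least $1/6000$. Its expected list length is then at least $2^m/6000$. □

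Our lower bounds also separate classical from quantum computation. One quantum query prepares $|G|^{-1/2}\sum_xf(x)|x\rangle$. Applying the Fourier transform and measuring the name of the representation produces a sample from $w_f$. This is known as weak Fourier sampling, and $O(\beta^{-2})$ samples suffice for finding. The transform is efficient over $H^n$ and over $S_n$ [4]. Thus, in the query model, there is no efficient classical way to recover even the heavy outcomes of weak Fourier sampling over $S_n$, or over $H^n$ when $H$ is not flat.

# 7 Conclusions

Once all degrees are allowed, the existence of a KM algorithm is a strong condition on a group. Among classes closed under direct products, flatness is exactly the condition for polynomial query complexity. For an arbitrary group, an efficient algorithm forces the solvable radical to have small index, and we determined how small.

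These lower bounds concern the total weight of a representation. They do not conflict with the learning theorem of [5], which looks for large individual coefficients.

We have not classified the solvable groups that admit an efficient algorithm. Theorem 6.2 shows that the question is already nontrivial for 2-groups of class 3. It would also be interesting to close the gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for $S_n$.

# A Proof of Lemma 5.2

By the classification, every sufficiently large non-Abelian simple group is alternating or of Lie type. Note that when $\mathcal L$ consists of the trivial subgroup alone, property 3 says only that $\mathrm{pl}(O)\le1-c$.

**Large groups of Lie type.** Let $O$ consist of the Steinberg representation $\sigma$, let $\mathcal L$ consist of the trivial subgroup, and let $h=\lceil\sqrt{\log|T|}\,\rceil$. The Steinberg character is real and invariant under automorphisms. Its degree $d$ is the order of a Sylow subgroup in the defining characteristic. The order formulas give $d\ge|T|^{1/3}$ and $d^2/|T|\to0$; see [7]. This proves properties 2, 3 and 4.

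If $T$ has rank $r$ over a field of size $q$, then $\log|T|=O(r^2\log q)$. By [17], every nontrivial complex representation of $T$ has degree $q^{\Omega(r)}$. Thus

$$\mu(T)\ge2^{\Omega(h)},$$

which gives property 5. Since $T$ is simple, every proper subgroup has index at least $\mu(T)$.

Larsen and Tiep [18, Theorem A] prove that there is an absolute $c_1>0$ such that every irreducible character of a finite quasisimple group $T$ of Lie type satisfies

$$|\chi(t)|\le\chi(1)^{1-c_1\log|t^T|/\log|T|},$$

where $t^T$ is the conjugacy class of $t$. In our case this gives $|u_\sigma(t)|\le\mu(T)^{-c_1/3}$ for $t\ne1$.

Let $\alpha\ne1$ and let $U$ be as in property 1. By Schur's lemma, $\mathrm E_t[\sigma(t)^{-1}U\sigma(t)]=(\mathrm{Tr}\,U/d)\,I$. Multiplying by $U^{-1}$ and taking traces gives

$$|\mathrm{Tr}\,U|^2/d^2=\mathrm E_t\,u_\sigma(t^{-1}\alpha(t))\le\mu(T)^{-1}+\mu(T)^{-c_1/3}.$$

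Here we used that the fixed points of $\alpha$ form a proper subgroup. For large $T$ the right side is $2^{-\Omega(h)}$, which proves property 1.

**Large alternating groups.** Let $T=A_m$, so that $\mathrm{Aut}(T)=S_m$ and $\mu(T)=m$. Let $\mathcal L$ consist of the $m$ point stabilizers, and let $h=\lceil\log m\rceil$. Property 5 is immediate.

Draw an irreducible $\lambda$ of $S_m$ from the Plancherel measure. We claim that the following hold with probability tending to 1:

(a) $|u_\lambda(g)|\le m^{-s/12}$ for every $s$ and every $g$ that moves $s$ points;

(b) $d_\lambda\ge(m!)^{1/4}$;

(c) the partition $\lambda$ is not self-conjugate.

A permutation moving $s\ge2$ points has a centralizer of order at most $(m-s)!\,s^{s/2}$. Its class therefore has size at least $(\sqrt m/e)^s\ge m^{s/3}$. By column orthogonality, $\mathrm E\,u_\lambda(g)^2$ is the reciprocal of the class size. So (a) fails on a given class with probability at most $m^{-s/6}$. There are at most $2^s$ such classes, and $\sum_{s\ge2}2^sm^{-s/6}\to0$.

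Since there are at most $2^m$ partitions, (b) fails with probability at most $2^m/\sqrt{m!}$.

Kerov's theorem [14] states that $\binom m2^{1/2}u_\lambda((1\,2))$ converges in distribution to a standard Gaussian. This quantity vanishes for self-conjugate $\lambda$, which proves (c). Because the limit has no atoms, the theorem also shows that $\max_\lambda\mathrm{pl}(\lambda)\to0$.

Fix $\lambda$ satisfying (a)–(c), and let $O$ consist of its restriction $\sigma$ to $A_m$. This restriction is irreducible, real and invariant under $S_m$. The operator $U$ in property 1 equals $\lambda(\alpha)$ up to a phase, so (a) gives property 1. Statement (b) gives property 2, and $\mathrm{pl}(\sigma)=2\,\mathrm{pl}(\lambda)$ gives property 4.

For property 3, let $K$ lie in a point stabilizer $A_{m-1}$. By the branching rule, $\lambda|_{S_{m-1}}$ is a sum of at most $\sqrt{2m}$ distinct irreducibles. Hence

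$$(u_\sigma1_K)[\sigma]=\frac1{|A_m|}\sum_{g\in K}\chi_\lambda(g)^2\le\frac{|S_{m-1}|}{|A_m|}\sqrt{2m}=\frac{2\sqrt{2m}}m\le\frac12.$$

**The remaining groups.** Only finitely many groups remain. For each, let $O$ be the orbit of a nontrivial irreducible under automorphisms and complex conjugation. Let $\mathcal L$ consist of the trivial subgroup, and let $h=1$.

The members of $O$ are faithful. So for $\alpha\ne1$ the operator $U$ is not scalar, and $|\mathrm{Tr}\,U|<d$. Also $d\ge2$ and $\mathrm{pl}(O)\le1-1/|T|$. All five properties hold after decreasing $c$. □
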